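# The Exact Number of Nested Limits for Lexicographic Selection in Sparse Optimization over Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haddou and Migot perturb a concave smoothing of the ℓ₀-norm so that, over a polyhedron, its minimizers tend to the lexicographically smallest sparsest point as a single parameter vanishes. We determine what this selection costs over compact convex subsets of $[0,1]^n$. If the optimal sparsity is $k$, with $1\le k<n$, then $k$ nested limits are necessary and sufficient. The lower bound covers every scheme whose stages have a closed graph with respect to the data, hence every family of continuous penalties. It holds for a box cut by one $C^\infty$ convex inequality, and with $k-1$ limits the worst-case error is no better than that of a constant guess. For $n\ge3$ we also characterize the graded linear weights for which the original perturbation succeeds. Power weights fail on convex semialgebraic sets, slowly varying weights need one limit for analytic constraints, and on general convex sets graded weights need $n$ limits already for sparsity three.

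**Mathematics Subject Classification.** 90C26, 90C29, 65K05 and 03E15

**Keywords:** smoothing functions; sparse optimization; lexicographic optimization; iterated limits; lower bounds

## Introduction

Let $F\subset[0,1]^n$ be non-empty and compact, and let $\|x\|_0$ count the non-zero components of $x$. The *sparsity* of $F$ is the optimal value of

$$\min_{x\in F}\|x\|_0. \tag{$P_0$}$$

This problem may have many solutions. We write $x<_{lex}y$ if $x_i<y_i$ at the first index where $x$ and $y$ differ, and $\operatorname{lex}K$ for the smallest point of a non-empty compact set $K$ in this order. The solution set $S_0$ of $(P_0)$ is compact, and our object is the point

$$\sigma(F):=\operatorname{lex}S_0.$$

Haddou and Migot [9] replace $\|x\|_0$ by $\sum_i\theta(x_i/r)$, where $\theta$ is a concave function such as $\theta^1(t)=t/(t+1)$. To single out one solution, they introduce

$$\min_{x\in F}\ \sum_{i=1}^n\theta(x_i/r)+\sum_{i=1}^n w_ix_i \tag{$P_{r,w}$}$$

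with $w_i=r^{i/(2n+1)}$. By their Theorem 2.4, when $F$ is a polyhedron and $\theta\ge\theta^1$, the only limit point of the solutions as $r\downarrow0$ is $\sigma(F)$. Most of their analysis is carried out for closed convex sets, so it is natural to ask whether this theorem extends as well. One second-order cone constraint already defeats these weights.

**Example 0.1.** *Let $\theta\ge\theta^1$ and*

$$F=\Big\{\big(\tfrac{1+u}2,\,1-\tfrac v2,\,\tfrac{1+t}2\big)\ \Big|\ 0\le t\le1,\ u,v\in[0,t],\ v^2\le9ut\Big\}.$$

*Then $\sigma(F)=(\frac12,1,\frac12)$. With $\rho=r^{1/7}$, the objective of $(P_{r,w})$ is, up to an additive constant, $\frac\rho2(u-\rho v+\rho^2t)+O(\rho^7)$. For small $\rho$ and given $t$, the least value of $u-\rho v+\rho^2t$ is $-\frac54\rho^2t$. So the solutions satisfy $t\to1$ and $u,v\to0$, and they tend to $(\frac12,1,1)$.*

One may hope to repair this with other weights, another penalty, or a second parameter. The purpose of this paper is to determine which of these repairs are possible.

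The replacement of a lexicographic order by a weighted sum is classical for linear programs [15]. For two objectives on a compact set, one vanishing weight is enough [2], and exactness of this regularization in the convex case is characterized in [8]. Convergence results for longer hierarchies, as in [5], tie the parameters to the behavior of the data near the solution sets. The closest negative result that we know is due to Abernethy, Schapire and Syed [1], who study the lexicographic maximum of the sorted components. They prove that minimizers of an exponential loss converge to it on a class of stable sets which contains the polytopes, and they exhibit compact convex sets that are not stable. Their obstruction, like Example 0.1, concerns particular methods.

To treat methods in general, we count nested limits, following the solvability complexity index of [10, 4]. We prove the following for $1\le k<n$.

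- An explicit smooth penalty finds $\sigma(F)$ with $k$ nested limits whenever $F$ has sparsity at most $k$, whatever the dimension (Theorem 2.1).
- No scheme with closed-graph stages does so with $k-1$ limits, even for a box cut by one smooth convex inequality (Theorem 3.1). This is the main result. In particular, for $n\ge3$ no one-parameter family of continuous objectives extends Theorem 2.4 of [9] to all compact convex sets.
- For such schemes, the plain lexicographic minimum and the point studied in [1] both take exactly $n-1$ limits over compact convex sets (Corollary 3.1).
- Among the standard Denjoy–Carleman classes of constraints, one limit suffices in the quasianalytic case and $k$ are needed otherwise (Corollary 4.2).

To our knowledge, no lower bound that grows with the number of levels was known for lexicographic convex optimization. The link between iterated limits and Borel classes is classical. The new ingredient is Lemma 3.2, which stores one more quantifier in each coordinate of a lexicographic minimum while preserving convexity.

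Section 1 defines the schemes. Section 2 contains the upper bound and Section 3 the lower bound. Section 4 returns to $(P_{r,w})$ and determines which graded weights succeed.

## 1 Selection schemes

Throughout, $\theta:[0,\infty)\to[0,1)$ is smooth, concave and non-decreasing, with $\theta(0)=0$ and $\theta\ge\theta^1$. In particular,

$$\theta'(0)\ge1,\qquad \theta(1)\ge\tfrac12,\qquad 0<1-\theta(t/r)\le r/t\quad(t,r>0). \tag{1}$$

Distances are measured in the maximum norm, classes of compact sets carry the Hausdorff distance, and $\mathbb N=\{1,2,\dots\}$.

A property of $j=(j_1,\dots,j_d)\in\mathbb N^d$ holds *eventually* if it holds for all large $j_d$, for all large $j_{d-1}$, …, for all large $j_1$. Each threshold may depend on the indices chosen before it, so $j_1$ is the first index sent to infinity. Finitely many properties that hold eventually also hold eventually together. Limits in $j$ are understood in this sense. For $d=0$ there is a single index.

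**Definition 1.1.** *Let $\mathcal C$ be a metrizable space of instances. A* stage *is a set-valued map $\Gamma:\mathcal C\rightrightarrows[0,1]^n$ with non-empty values and closed graph. A* scheme of depth $d$ *is a family of stages $(\Gamma_j)_{j\in\mathbb N^d}$. Its* error *at $F$ is the infimum of the numbers $\eta$ such that, eventually,*

$$\|x-\sigma(F)\|_\infty\le\eta\quad\text{for all }x\in\Gamma_j(F).$$

*The scheme* selects *on $F$ if this error is zero.*

We require neither that the inner limits exist nor that the stages be computable.

**Remark 1.1** (Examples of stages)**.** For any continuous $g$, the map $F\mapsto\arg\min_Fg$ is a stage. Indeed, if $F_m\to F$, every point of $F$ is a limit of points of $F_m$, so optimality passes to the limit. The same argument applies to minimizers up to a fixed tolerance, to stationary points of a $C^1$ objective over a convex set, and to the possible outcomes of a fixed number of Frank–Wolfe steps from an ℓ₁ solution. Thus the method of [9, Theorem 2.4], along any sequence $r\downarrow0$, is a scheme of depth one.

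## 2 Convergence

We first recall two standard facts on limits of minimizers, cf. [2].

**Lemma 2.1.** *Let $X\subset\mathbb R^n$ be non-empty and compact.*

*(a) If continuous functions $g_m$ increase pointwise on $X$ to a finite function $g$, then every limit point of minimizers of $g_m$ minimizes $g$.*

*(b) Let $f_1,\dots,f_p$ be continuous on $X$. Send $\epsilon_1,\dots,\epsilon_{p-1}$ to $0^+$, in this order. Then the minimizers of*

$$f_1+\epsilon_1f_2+\dots+\epsilon_1\cdots\epsilon_{p-1}f_p$$

*eventually lie in any given neighborhood of the set of lexicographic minimizers of $(f_1,\dots,f_p)$.*

*Proof.* (a) If $x^m$ minimizes $g_m$ and $q\le m$, then $g_q(x^m)\le g_m(x^m)\le\inf g$. A limit point $\bar x$ thus satisfies $g_q(\bar x)\le\inf g$ for every $q$.

(b) For $p=2$, let $y$ be a lexicographic minimizer and $x$ a minimizer of $f_1+\epsilon_1f_2$. Comparing $x$ with $y$ gives $f_2(x)\le f_2(y)$ and $f_1(x)\le f_1(y)+O(\epsilon_1)$. Compactness concludes. For $p>2$, apply this case to $f_1$ and $f_2+\epsilon_2f_3+\cdots$, and then use induction on the compact set $\arg\min_Xf_1$. □

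Giving each coordinate its own parameter would cost $n$ limits. We attach the parameters instead to the *rank* of a coordinate within the support. Fix $k\ge1$ and $\epsilon\in(0,1]^{k-1}$. For $I=\{i_1<\dots<i_p\}\subset\{1,\dots,n\}$, set

$$f_l(I,x)=\begin{cases}2(n-i_l)+x_{i_l}&\text{if }l\le p,\\0&\text{if }l>p,\end{cases}\qquad G_\epsilon(I,x)=|I|+\frac1{2nk}\sum_{l=1}^k\epsilon_1\cdots\epsilon_{l-1}f_l(I,x).$$

We smooth the dependence on $I$ by the multilinear extension of [13]:

$$g_{r,\epsilon}(x)=\sum_{I}G_\epsilon(I,x)\prod_{i\in I}\theta(x_i/r)\prod_{i\notin I}\big(1-\theta(x_i/r)\big). \tag{2}$$

The terms $|I|$ contribute exactly $\sum_i\theta(x_i/r)$, so (2) is again a perturbation of the smoothing of [9].

**Theorem 2.1** (Convergence with $k$ limits)**.** *Let $r=1/j_1$ and $\epsilon_l=1/j_{l+1}$. The scheme $\Gamma_j(F)=\arg\min_Fg_{r,\epsilon}$ has depth $k$ and selects on every non-empty compact $F\subset[0,1]^n$ of sparsity at most $k$.*

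*Proof.* Since $|I|\le G_\epsilon(I,x)<|I|+1$, adding an element to $I$ increases $G_\epsilon$. With $x$ fixed in $G_\epsilon$, the right-hand side of (2) is therefore non-decreasing in each of the numbers $\theta(x_i/r)$. Hence $g_{r,\epsilon}(x)$ increases to $G_\epsilon(\operatorname{supp}x,x)$ as $r\downarrow0$. By Lemma 2.1(a), its minimizers approach the minimizers over $S_0$ of

$$\sum_{l=1}^k\epsilon_1\cdots\epsilon_{l-1}f_l(\operatorname{supp}x,x).$$

The points of $S_0$ with a given support form a closed set, since a limit with a smaller support would contradict optimality. So the support is locally constant on $S_0$, and each $f_l(\operatorname{supp}x,x)$ is continuous there. By Lemma 2.1(b), the remaining $k-1$ limits lead to the lexicographic minimizers of $(f_1,\dots,f_k)$ on $S_0$.

Let $x<_{lex}y$ be points of $S_0$ that first differ at index $i$. Then $y_i>0$, say it is the $l$-th non-zero component of $y$. The functions $f_1,\dots,f_{l-1}$ agree at $x$ and $y$. Either $0<x_i<y_i$, or the $l$-th non-zero component of $x$ comes after index $i$. In both cases $f_l$ is smaller at $x$. So the only lexicographic minimizer is $\sigma(F)$. □

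**Remark 2.1** (Another selection rule)**.** On a compact convex $F\subset[0,1]^n$, one limit suffices to converge to *some* sparsest point. Minimize

$$\sum_{i=1}^n(1+2^{-i})\,\theta(x_i/r)+\frac{\|x\|_2^2}{n2^{n+1}}.$$

As $r\downarrow0$, the first sum increases to a function of the support. This function prefers smaller supports and separates distinct supports by at least $2^{-n}$. The minimizers of the limit thus share one support of least size, and strict convexity makes the minimizer unique. Lemma 2.1(a) applies. The obstruction below is therefore due to the lexicographic rule.

## 3 A lower error estimate

Let $\Omega=\{0,1\}^{\mathbb N}$ with the product topology. A *cylinder* is a subset obtained by fixing finitely many bits. Let $\Sigma_1$ be the class of open subsets of $\Omega$, and $\Sigma_{d+1}$ the class of countable unions of complements of sets of $\Sigma_d$. These classes increase with $d$ and are closed under countable unions. We use the strictness of the Borel hierarchy [12, Theorem 22.4]:

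$$\text{for every }k\ge1\text{ there is }A\in\Sigma_k\text{ with }\Omega\setminus A\notin\Sigma_k. \tag{3}$$

The first lemma bounds what $d$ limits can distinguish. It is a form of a classical fact on iterated Fréchet filters, see [6], and we include its short proof.

**Lemma 3.1.** *For each $j\in\mathbb N^d$, let $U_j$ and $V_j$ be disjoint open subsets of $\Omega$. Let $U^*$ be the set of points that eventually belong to $U_j$, and define $V^*$ likewise. Then some set of $\Sigma_{d+1}$ contains $U^*$ and does not meet $V^*$.*

*Proof.* For $d=0$ take $U^*$ itself. For $d\ge1$, fix $j_d=m$ and let $U_m^*,V_m^*$ be the sets defined by the remaining $d-1$ indices. By induction, with the two roles exchanged, some $W_m\in\Sigma_d$ contains $V_m^*$ and does not meet $U_m^*$. Then

$$W=\bigcup_{q\ge1}\Big(\Omega\setminus\bigcup_{m\ge q}W_m\Big)$$

belongs to $\Sigma_{d+1}$. A point of $U^*$ lies outside $W_m$ for all large $m$, so it is in $W$. A point of $V^*$ lies in $W_m$ for all large $m$, so it is not. □

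We now show that the last coordinate of a lexicographic minimum in dimension $k$ can be the indicator of an arbitrary set of $\Sigma_k$.

**Lemma 3.2.** *Let $A\in\Sigma_k$. There is a map $K:\Omega\rightrightarrows[0,1]^k$ with closed graph and non-empty convex values such that*

$$(\operatorname{lex}K(\omega))_k=\begin{cases}1&\text{if }\omega\in A,\\0&\text{if }\omega\notin A.\end{cases}$$

*Proof.* For $k=1$, take $K(\omega)=\{1\}$ on $A$ and $K(\omega)=[0,1]$ elsewhere. The graph is closed because $A$ is open.

Assume the result for $k$, and let $A=\bigcup_{m\ge1}(\Omega\setminus A_m)$ with $A_m\in\Sigma_k$. Let $K_m$ be the map associated with $A_m$, and form the Minkowski series

$$B(\omega)=\Big\{\sum_{m\ge1}2^{-m}b^m\ \Big|\ b^m\in K_m(\omega)\text{ for all }m\Big\}\subset[0,1]^k.$$

Its values are non-empty and convex. Its graph is closed, because from a convergent sequence in the graph a diagonal extraction makes every summand converge.

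Write $a^m=\operatorname{lex}K_m(\omega)$. We claim that

$$\operatorname{lex}B(\omega)=\sum_{m\ge1}2^{-m}a^m. \tag{4}$$

Take any other choice $(b^m)$, and let $i$ be the first coordinate at which some $b^m$ differs from $a^m$. Then $b_i^m\ge a_i^m$ for all $m$, strictly for at least one. The two sums agree before $i$, and that of the $b^m$ is larger at $i$. This proves (4).

Write the points of $B(\omega)$ as $(y,z)\in\mathbb R^{k-1}\times\mathbb R$, and let $(y^*,z^*)=\operatorname{lex}B(\omega)$. By (4), $z^*$ is the sum of $2^{-m}$ over the $m$ such that $\omega\in A_m$. Therefore

$$z^*<1\iff\omega\in A. \tag{5}$$

One more coordinate turns this strict inequality into a gap of size one. Define

$$K(\omega)=\Big\{\lambda(y,z,1)+(1-\lambda)(y',1,0)\ \Big|\ (y,z),(y',z')\in B(\omega),\ \lambda\in[0,1]\Big\}.$$

By compactness, $K$ has closed graph. The set $K(\omega)$ is the convex hull of two convex sets, whose lexicographic minima are

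$$(y^*,z^*,1)\quad\text{and}\quad(y^*,1,0).$$

Every set $\{x\mid x\ge_{lex}a\}$ is convex, so $\operatorname{lex}K(\omega)$ is the smaller of these two points. It is the first if $z^*<1$ and the second if $z^*=1$. By (5), its last coordinate is the indicator of $A$. □

The sets $K(\omega)$ jump as $\omega$ varies. The next lemma describes them by constraints that vary continuously. It is a parametric version of the representation of a closed convex set as the zero set of a smooth convex function [3]. We give $C^\infty(\mathbb R^k)$ the topology of uniform convergence of all derivatives on compact sets.

**Lemma 3.3.** *Let $K:\Omega\rightrightarrows[0,1]^k$ have closed graph and non-empty convex values. There is a continuous map $\omega\mapsto h_\omega\in C^\infty(\mathbb R^k)$ such that $h_\omega$ is convex and non-negative, is at most $\frac12$ on $[0,1]^k$, and has zero set $K(\omega)$.*

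*Proof.* Let $\beta\ge0$ be a smooth function whose support is compact with least point $0$. Put

$$\chi(s)=\int_0^s(s-t)\beta(t)\,dt,$$

and scale $\beta$ so that $\chi(1)\le\frac12$. Then $\chi$ is smooth, convex and non-decreasing, and it is positive exactly on $(0,\infty)$.

Consider the affine functions $\ell$ on $\mathbb R^k$ with rational coefficients whose absolute values, including that of the constant term, sum to at most $1$. Enumerate as $(Z_\nu,\ell_\nu)_{\nu\ge1}$ all pairs of a cylinder $Z$ and such a function $\ell$ for which $\ell\le0$ on $K(\omega)$ for every $\omega\in Z$. Set

$$h_\omega(y)=\sum_{\nu\ge1}2^{-\nu}\,\mathbf 1_{Z_\nu}(\omega)\,\chi(\ell_\nu(y)). \tag{6}$$

This series and all its derivatives converge uniformly in $\omega$ and locally uniformly in $y$. Each $\mathbf 1_{Z_\nu}$ is continuous, so $\omega\mapsto h_\omega$ is continuous. Convexity, the bounds, and the vanishing on $K(\omega)$ follow term by term.

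If $y\notin K(\omega)$, strict separation gives an admissible $\ell$ with $\ell(y)>0$ and $\ell<0$ on $K(\omega)$. Since the graph of $K$ is compact, $\ell<0$ on $K(\omega')$ for all $\omega'$ in some cylinder containing $\omega$. This pair occurs in (6), so $h_\omega(y)>0$. □

Fix $1\le k<n$ and $0<\delta<1$. Let $\mathcal H$ be the space of non-negative convex functions $h\in C^\infty(\mathbb R^k)$ that are at most $\frac12$ on $[0,1]^k$ and vanish somewhere in $[\delta,1]^k$. Each $h\in\mathcal H$ defines the instance

$$F_h=\big\{x\in[\delta,1]^k\times[0,1]^{n-k}\ \big|\ h(x_1,\dots,x_k)\le x_{k+1}\big\}. \tag{7}$$

This convex set satisfies Slater's condition and has sparsity $k$. Its sparsest points are the $(y,0)$ with $y\in[\delta,1]^k$ and $h(y)=0$.

The Hausdorff distance between $F_h$ and $F_{h'}$ is at most $\max_{[0,1]^k}|h-h'|$. So every scheme on convex sets of sparsity $k$ induces a scheme on $\mathcal H$. A scheme on $\mathcal H$ may in addition use $h$ and all its derivatives.

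**Theorem 3.1** (Necessity of $k$ limits)**.** *Let $1\le k<n$ and $0<\delta<1$. For every scheme on $\mathcal H$ of depth $d<k$, there is $h\in\mathcal H$ such that the error at $F_h$ is at least $(1-\delta)/2$.*

*Proof.* Take $A$ as in (3) and $K$ as in Lemma 3.2. Apply $s\mapsto\delta+(1-\delta)s$ to each coordinate of $K(\omega)$, which preserves the lexicographic order. Let $h_\omega$ be given by Lemma 3.3 for the resulting sets. Then $h_\omega\in\mathcal H$, and

$$\sigma(F_{h_\omega})_k=1\ \text{ if }\omega\in A,\qquad \sigma(F_{h_\omega})_k=\delta\ \text{ if }\omega\notin A.$$

With $c=(1+\delta)/2$, put

$$U_j=\{\omega\mid x_k<c\text{ for all }x\in\Gamma_j(h_\omega)\},\qquad V_j=\{\omega\mid x_k>c\text{ for all }x\in\Gamma_j(h_\omega)\}.$$

The graph of $\omega\mapsto\Gamma_j(h_\omega)$ is compact. The complements of $U_j$ and $V_j$ are projections of closed parts of this graph, so $U_j$ and $V_j$ are open. They are disjoint because stages have non-empty values.

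Suppose the error is less than $(1-\delta)/2$ for every $\omega$. Then $\Omega\setminus A\subset U^*$ and $A\subset V^*$. The set provided by Lemma 3.1 must therefore equal $\Omega\setminus A$. Hence $\Omega\setminus A\in\Sigma_{d+1}\subset\Sigma_k$, contrary to (3). □

Letting $\delta\downarrow0$, we obtain the best worst-case error over compact convex subsets of $[0,1]^n$ of sparsity $k$, with $1\le k<n$. It equals $\frac12$ at every depth $d<k$, a value attained by always answering $(\frac12,\dots,\frac12)$. At depth $k$ it equals $0$, by Theorem 2.1.

**Remark 3.1** (Algorithms with tests)**.** Theorem 3.1 also holds when each stage is a deterministic algorithm that asks, adaptively, for finitely many values of $h$ or its derivatives, each to a positive accuracy of its choice. The algorithm may process the answers in any way, and its error is the worst one over valid answers.

To see this, answer each query with a partial sum of (6) whose length depends only on the query. A terminating run then depends on finitely many bits of $\omega$. So $U_j$ and $V_j$ are again open and disjoint, and the proof is unchanged. Discontinuous operations on exact data, such as an exact solver for $(P_0)$, are not covered.

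The same construction applies without sparsity. Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted components of $x$. The *leximin point* of a compact convex set is its unique point that lexicographically maximizes $(x_{(1)},\dots,x_{(n)})$. This is the point studied in [1].

**Corollary 3.1.** *Let $n\ge2$, and replace $\sigma(F)$ in Definition 1.1 by $\operatorname{lex}F$ or by the leximin point. In both cases, the least depth of a scheme that selects on all non-empty compact convex subsets of $[0,1]^n$ is $n-1$.*

*Proof.* Lemma 2.1(b), with $f_i=x_i$ or $f_i=-x_{(i)}$, gives depth $n-1$.

For the lower bound, take $k=n-1$ in (7) and move the last coordinate to the front. The lexicographic minimum of the new set is $\sigma(F_h)$ with its coordinates moved in the same way, so Theorem 3.1 applies.

Finally, let $T(x)_i=(2i-x_i)/(2n)$. For $x\in[0,1]^n$ the components of $T(x)$ are increasing, so the leximin point of $T(F)$ is $T(\operatorname{lex}F)$. A scheme for the leximin point, applied to $T(F)$ and followed by $T^{-1}$ and projection onto the cube, is a scheme for $\operatorname{lex}F$ of the same depth. □

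## 4 Choice of the weights

We return to $(P_{r,w})$, with positive $r,w_1,\dots,w_n$ depending on $j\in\mathbb N^d$ but not on $F$. Put

$$\rho_0=rw_1,\qquad \rho_i=w_{i+1}/w_i\quad(1\le i<n).$$

We call the parameters *graded* if $w_1$, the ratios $\rho_1,\dots,\rho_{n-1}$ and $r/w_n$ all tend to zero. The parameters of [9] are graded. For graded parameters, eventually $r\le w_n\le\dots\le w_1\le1$, and hence $r\le\sqrt{\rho_0}$.

A *gauge* is a non-decreasing function $\phi:(0,1]\to(0,1]$. We consider the condition

$$\text{eventually,}\qquad\rho_{i-1}<\phi(\rho_i)\quad\text{for }1\le i<n. \tag{$C_\phi$}$$

A compact set is *tame* if it is definable in a polynomially bounded o-minimal expansion of the real field [7]. This includes compact semialgebraic sets, and sets cut out of the cube by finitely many inequalities that are analytic near it. We only need the Łojasiewicz inequality [7, 4.14]: if $f,g$ are continuous and definable in such a structure on a compact set, and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

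**Theorem 4.1** (Characterization of the weights)**.** *Let $n\ge3$ and let the parameters be graded. All sets below are non-empty compact subsets of $[0,1]^n$.*

*(a) $(P_{r,w})$ selects on every set if and only if $(C_\phi)$ holds for every gauge. If it fails, it fails on a convex set of sparsity at most three.*

*(b) $(P_{r,w})$ selects on every tame set if and only if $(C_\phi)$ holds for $\phi(s)=s^q$ and every $q\in\mathbb N$. If it fails, it fails on a convex semialgebraic set of sparsity at most three.*

*Proof.* We treat (a) and (b) together.

*Sufficiency.* Let $F$ have sparsity $k$, and write $\sigma=\sigma(F)$. If $k=0$, the origin is the only minimizer. Otherwise, by compactness, the $k$-th largest component is at least some $a>0$ on $F$.

Let $e_0(x)$ be the $(k+1)$-th largest component of $x$, or $0$ if $k=n$. For $1\le i<n$ define

$$S_i=\{x\in S_{i-1}\mid x_i=\sigma_i\},\qquad e_i(x)=\operatorname{dist}(x,S_{i-1})+|x_i-\sigma_i|.$$

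For $0\le i<n$, the zero set of $e_i$ in $F$ is $S_i$. Hence the non-decreasing function

$$\gamma(s)=\max_{0\le i<n}\ \max\{\operatorname{dist}(x,S_i)\mid x\in F,\ e_i(x)\le\sqrt s\}$$

tends to $0$ with $s$. The gauge $\phi(s)=\frac12\sup\{t\in(0,s]\mid\gamma(t)\le s^n\}$ satisfies $\phi(s)\le s$ and $\gamma(\phi(s))\le s^n$. If $F$ is tame, the Łojasiewicz inequality gives $\gamma(s)\le Cs^\alpha$ for some $C,\alpha>0$, and a large power $s^q$ has the same two properties for small $s$. In either case the hypothesis gives, eventually,

$$\rho_{i-1}\le\rho_i\le1\quad\text{and}\quad\gamma(\rho_{i-1})\le\rho_i^n\qquad(1\le i<n). \tag{8}$$

Let $x$ be any solution of $(P_{r,w})$ and $D_i=\operatorname{dist}(x,S_i)$. Comparing $x$ with $\sigma$ and using (1),

$$\theta(e_0(x)/r)+\sum_{l=1}^nw_l(x_l-\sigma_l)\le kr/a. \tag{9}$$

We show by induction that eventually $D_i\le\gamma(\rho_i)$ for $0\le i<n$. By (9), eventually $\theta(e_0(x)/r)<\frac12$. So $e_0(x)\le r\le\sqrt{\rho_0}$, which settles $i=0$.

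Let $1\le i\le n$ and assume the bound for smaller indices. The $l$-th coordinate is at least $\sigma_l$ on $S_{l-1}$, so $x_l-\sigma_l\ge-D_{l-1}$. For $l<i$, (8) gives

$$\frac{w_l}{w_i}D_{l-1}\le\frac{\rho_l^n}{\rho_l\cdots\rho_{i-1}}\le\rho_l\le\rho_{i-1}.$$

Dividing (9) by $w_i$, we obtain

$$-D_{i-1}\le x_i-\sigma_i\le\frac{kr}{aw_i}+(i-1)\rho_{i-1}+\sum_{l>i}\frac{w_l}{w_i}. \tag{10}$$

If $i<n$, the right-hand side is eventually at most $n\rho_i$, because $r/w_{i+1}\to0$. Also $D_{i-1}\le\rho_i$. Thus eventually $e_i(x)\le(n+1)\rho_i\le\sqrt{\rho_i}$, which completes the induction. For every $i\le n$, both bounds in (10) tend to zero uniformly over the solutions, so the scheme selects on $F$.

*Necessity.* Given a gauge $\phi$, let

$$\psi(v)=\frac13\int_0^v\phi(s/3)\,ds\qquad(0\le v\le1).$$

This function is convex, is positive for $v>0$, and satisfies $\psi(3s)\le s\phi(s)$ for $0<s\le\frac13$. Let $Q$ be the convex hull of the origin and the planar set

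$$\{(u,v,1)\mid0\le v\le1,\ \psi(v)\le u\le1\}.$$

If $\phi$ is an integer power, $Q$ is semialgebraic.

Fix $1\le i<n$. Map $(u,v,t)\in Q$ to the point $x$ with

$$x_i=1-\frac v2,\qquad x_{i+1}=\frac{1+t}2,\qquad\begin{cases}x_{i-1}=(1+u)/2&\text{if }i\ge2,\\ x_3=u/(4\theta'(0))&\text{if }i=1,\end{cases}$$

and all other components zero. The image $F$ is convex and has sparsity at most three. At $\sigma(F)$ we have $u=0$, by the lexicographic order if $i\ge2$ and by sparsity if $i=1$. This forces $v=0$, and the order then gives $t=0$.

By (1), the objective on $F$ is, up to an additive constant, $\frac12w_iL+E$, where $-6r\le E\le0$ and

$$L(u,v,t)=\lambda(u)-v+\rho_it.$$

Here $\lambda(u)=u/\rho_{i-1}$ if $i\ge2$, and $\lambda(u)=2(\theta(x_3/r)+w_3x_3)/w_1$ if $i=1$. In both cases $\lambda$ is concave, $\lambda(0)=0$, and eventually $\lambda(u)\le u/\rho_{i-1}$. Let $\mu$ be the minimum of $L$ on the section $t=1$ of $Q$. Concavity gives $L(u,v,t)\ge t\mu$ on $Q$.

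Eventually $\rho_i\le\frac13$ and $12r/w_{i+1}<\frac12$. Consider such an index, and suppose that $\rho_{i-1}\ge\phi(\rho_i)$. The point $(\psi(3\rho_i),3\rho_i,1)$ shows that $\mu\le-\rho_i$. Every solution satisfies $t\mu\le\mu+12r/w_i$, and therefore

$$1-t\le\frac{12r}{w_i\rho_i}=\frac{12r}{w_{i+1}}<\frac12.$$

Its distance to $\sigma(F)$ then exceeds $\frac14$. So selection on $F$ implies that $\rho_{i-1}<\phi(\rho_i)$ eventually. Applying this to each $i$ gives $(C_\phi)$. □

**Corollary 4.1.** *Let $n\ge3$, and consider non-empty compact subsets of $[0,1]^n$.*

*(a) Any power weights $w_i=r^{a_i}$ with $0<a_1<\dots<a_n<1$ fail, as $r\downarrow0$, on some convex semialgebraic set.*

*(b) The following weights select on every tame set as $r\downarrow0$:*

$$w_i=\exp\Big(-\sum_{l=1}^i\big(\log\tfrac1r\big)^{1/(l+1)}\Big).$$

*(c) The least depth at which $(P_{r,w})$, with graded parameters, selects on all convex sets of sparsity at most three is $n$.*

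*Proof.* The parameters in (a) and (b) are graded. In (a), $\rho_0$ and $\rho_1$ are positive powers of $r$, so $\rho_0<\rho_1^q$ fails for large $q$. In (b), $\log\rho_{i-1}/\log\rho_i\to\infty$ for $1\le i<n$. Both claims follow from Theorem 4.1(b).

For (c), the choice $r=1/j_1$, $w_1=1/j_2$, $\rho_i=1/j_{i+1}$ for $1\le i<n$ is graded and satisfies every $(C_\phi)$. So depth $n$ suffices.

Conversely, suppose that graded parameters of depth $d$ satisfy every $(C_\phi)$. Put $m_i(j)=\lceil1/\rho_{i-1}\rceil$ for $1\le i\le n$, so that $m_n(j)\to\infty$. For any non-decreasing $\Phi:\mathbb N\to\mathbb N$, the gauge $\phi(s)=1/\Phi(\lceil1/s\rceil)$ shows that, eventually,

$$m_i\ge\Phi(m_{i+1})\qquad(1\le i<n). \tag{11}$$

Consider a property that holds eventually on $\mathbb N^n$. Let $\Phi(q)$ be the maximum of $q$ and of the finitely many thresholds of this property that correspond to outer indices at most $q$. The property holds at every $m$ that satisfies (11) and has $m_n$ large. It therefore holds at $m(j)$ eventually in $j\in\mathbb N^d$.

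Substituting $m(j)$ thus turns any selecting scheme of depth $n$ into one of depth $d$. Apply this to the scheme of Theorem 2.1 for sparsity $n$ in dimension $n+1$. Theorem 3.1 gives $d\ge n$. □

For $n>3$, graded linear weights are thus strictly weaker than the penalty (2), which needs three limits for sparsity three.

Finally, we locate the transition between analytic and smooth constraints. Let $1\le M_0\le M_1\le\cdots$ be such that $M_q/q!$ is log-convex. The Denjoy–Carleman class $C\{M\}$ consists of the functions $h$ that are smooth near the cube and satisfy there $|\partial^\alpha h|\le C^{|\alpha|+1}M_{|\alpha|}$ for some $C$ and all $\alpha$. It is *quasianalytic* when $\sum_qM_q/M_{q+1}=\infty$.

**Corollary 4.2** (Regularity threshold)**.** *Let $2\le k<n$. Consider the non-empty convex sets of sparsity at most $k$ that are cut out of $[0,1]^n$ by finitely many inequalities $h\le0$ with $h\in C\{M\}$. If the class is quasianalytic, a scheme of depth one selects on all of them. Otherwise the least depth is $k$.*

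*Proof.* In the quasianalytic case, the restrictions of these functions to the cube are definable in a polynomially bounded o-minimal structure [14]. So Corollary 4.1(b) applies.

Otherwise, [11, Theorem 1.3.5] provides a non-zero smooth $\beta\ge0$ with compact support and $|\beta^{(q)}|\le C^{q+1}M_q$ for all $q$. After translation and scaling, use it in Lemma 3.3. The coefficients of each $\ell_\nu$ are at most $1$ in absolute value, so (6) gives $h_\omega\in C\{M\}$. The proof of Theorem 3.1 uses only the instances $F_{h_\omega}$, so it gives the lower bound $k$. Theorem 2.1 gives the upper bound. □

For example, one limit suffices for analytic constraints ($M_q=q!$), while every Gevrey class ($M_q=(q!)^s$ with $s>1$) requires $k$.

## 5 Conclusion and Outlook

The one-parameter selection theorem of [9] extends, with different weights, to compact sets defined by analytic or quasianalytic constraints. For smooth convex constraints and sparsity $2\le k<n$, no change of continuous penalty extends it: exactly $k$ nested limits are needed, and fewer give no worst-case accuracy. When any one sparsest point is acceptable, Remark 2.1 restores convergence with a single parameter.

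The penalty (2) is not separable and need not be concave. It remains open whether depth $k$ can be reached with separable concave penalties, to which successive linearization would apply directly. Corollary 4.1(c) excludes graded linear perturbations for $3\le k<n$.
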